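# Almost sure implication of functional dependencies in random relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kivinen and Mannila asked which other functional dependencies hold in a random relation that satisfies a given dependency set $F$. We study this problem for the uniform distribution on relations with a domain of size $d$. For any first-order sentences $\varphi$ and $\psi$ we construct a set $F$ and a dependency $f$ with the following property: whenever $\varphi$ has a model of size $d\ge2$, the probability of $f$ given $F$ is within $2^{1-d^2}$ of the probability of $\psi$ given $\varphi$. Hence the probability of a dependency need not converge as $d$ grows, its possible limits are exactly the limit-computable reals in $[0,1]$, and deciding whether it tends to 1 is $\Pi^0_3$-complete. We also consider relations with a prescribed number $m$ of tuples. If all left-hand sides have at least $k$ attributes, $m\to\infty$ and $m=o(d^k)$, then a simple formula gives the asymptotic probability of every dependency. The exponent $k$ is optimal: for $m=\lceil d^\alpha\rceil$ with any $\alpha>k$, first-order sentences can again be simulated when $d$ is a suitable perfect power.

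## 1. Introduction

Much of relational database design rests on functional dependencies. Let $R$ be a finite set of attributes, and let $[d]=\{1,\dots,d\}$. A relation over $R$ with domain $[d]$ is a set $r\subseteq[d]^R$ of tuples. It satisfies the dependency $X\to Y$, written $r\models X\to Y$, when no two of its tuples are equal on $X$ and different on $Y$. A dependency set $F$ implies $X\to Y$ exactly when $Y$ is contained in the closure $X^+$ of $X$ under $F$. Implication has a finite axiomatization [1] and can be decided in linear time [2].

An algorithm that infers dependencies from data also reports those that hold by accident. To judge its output, one would like to know what to expect of a relation about which nothing is known except that it satisfies the declared constraints $F$. Kivinen and Mannila [11] close their study of dependency inference with this problem. They leave the distribution unspecified, and we take it to be uniform. For a dependency $f$, let

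$$\mu_d(f\mid F)=\frac{|\{r\subseteq[d]^R : r\models F,\ r\models f\}|}{|\{r\subseteq[d]^R : r\models F\}|}.$$

Let $\mu_{d,m}(f\mid F)$ be the same ratio for relations with exactly $m$ tuples. We regard the schema $R$ as given together with $F$. We say that $F$ *almost surely implies* $f$ if $\mu_d(f\mid F)\to1$ as $d\to\infty$.

Beeri et al. [3] refuted the conjecture that almost all relations satisfying $F$ satisfy only the dependencies implied by $F$. Demetrovics et al. [6] obtained Poisson approximations for relations with independent random tuples, where no set $F$ is imposed. We know of no earlier description of the conditional probabilities for general $F$.

Logic gives an upper limit on how complicated they can be. Let $\varphi$ and $\psi$ be first-order sentences over a finite relational vocabulary with equality. Denote by $\nu_d(\psi\mid\varphi)$ the fraction of the models of $\varphi$ with universe $[d]$ that satisfy $\psi$. Dependencies are first-order sentences, so $\mu_d$ is a special case of $\nu_d$. Liogon'kii [15] and Grove et al. [9] showed that $\nu_d$ need not converge and that questions about its limit are highly undecidable. Compton et al. [5] proved nonconvergence already for first-order properties of a random binary function.

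Dependencies appear to be far weaker than such sentences. They are preserved under subrelations and products. They cannot compare values in different columns, assert that a tuple exists, or restrict a column to two values. Our main result is that, up to an error of $2^{1-d^2}$, *every sequence $\nu_d(\psi\mid\varphi)$ is nevertheless a sequence $\mu_d(f\mid F)$*, at all $d\ge2$ where it is defined. This characterizes the possible answers to the question of Kivinen and Mannila. It shows, in particular, that almost sure implication has neither a decision procedure nor an effective axiomatization.

The closest constructions come from network coding, where a code can be viewed as a largest possible relation satisfying certain dependencies [17]. Li [14] and Kühne and Yashfe [12] proved undecidability results for the existence of such objects. The alphabet sizes for which a code exists are closed under multiplication, so existence alone cannot produce arbitrary behaviour in $d$. We use the idea, found in Li [13], of storing an array of bits in the way one variable depends on others. Li builds these arrays from variables with prescribed small alphabets. Here all columns have the same domain, and we obtain bits, equality and existential quantification by counting relations.

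In Section 2 we determine the asymptotic probabilities for relations with few tuples. In Section 3 we show how extra attributes make a random relation solve an optimization problem. Section 4 contains the main theorem. In Section 5 we show that the exponent bounding the number of tuples in Section 2 cannot be increased.

We write $XY$ for $X\cup Y$ and identify an attribute $A$ with $\{A\}$. The restriction of a tuple $t$ to $X$ is $t[X]$, and $r[X]=\{t[X]:t\in r\}$. A dependency set is *acyclic* if the attributes can be ordered so that in each of its dependencies the whole left-hand side precedes the whole right-hand side. All random choices are uniform, and $d\ge2$ throughout.

## 2. Random relations with few tuples

If there are few tuples, a typical tuple shares no left-hand side value with any other tuple. The dependencies that hold are then governed by the birthday problem.

**Theorem 2.1.** *Let $1\le k\le|R|$, and assume that every left-hand side in $F$ has at least $k$ attributes. Let $d\to\infty$ and $m\to\infty$ with $m=o(d^k)$. If $F$ does not imply $X\to Y$, then*

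$$\mu_{d,m}(X\to Y\mid F)=\exp\left(-\frac{m^2}{2d^{|X^+|}}\right)+o(1).$$

The proof is in Appendix A. The case $F=\emptyset$ is a Poisson approximation of the kind studied in [6]. In general, conditioning on $F$ just replaces $X$ by its closure.

**Corollary 2.2.** *Let $F$ and $k$ be as above, and let $m=\lceil d^\alpha\rceil$, where $0<\alpha<k$ and $2\alpha$ is not an integer. With probability tending to 1, a random $m$-tuple relation satisfying $F$ satisfies exactly those dependencies $X\to Y$ for which $Y\subseteq X^+$ or $|X^+|>2\alpha$.*

## 3. Biasing a random relation by extra attributes

A *frame* is a triple $(B,R,F)$ such that $\emptyset\ne B\subseteq R$ and $F$ implies $B\to R$. A relation $s$ over $R$ is *full* if $s\models F$ and $s[B]=[d]^B$. Full relations have $d^{|B|}$ tuples, and all other relations satisfying $F$ have fewer.

Attributes that occur in no dependency push a random relation towards being full.

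**Lemma 3.1.** *Let $(B,R,F)$ be a frame with $n=|R|$ that has a full relation with domain $[d]$. Let $J$ consist of $n+2$ new attributes, and let $r$ be a random relation over $RJ$ satisfying $F$. With probability at least $1-2^{-d^n}$, the projection $r[R]$ is full. Given this event, it is uniformly distributed over the full relations.*

**Proof.** Put $D=d^{n+2}$. A relation $s$ over $R$ satisfying $F$ is the projection of exactly $(2^D-1)^{|s|}$ relations $r$. Hence all full relations are equally likely. There are at most $2^{d^n}$ other relations $s$, so their total probability is at most $2^{d^n}/(2^D-1)\le2^{-d^n}$. □

**Example 3.2.** Let $F=\{A_1\to C,\ A_2\to C\}$ and $B=A_1A_2$. In a full relation the column $C$ is constant. Thus, in a schema with five further attributes, $F$ almost surely implies $\emptyset\to C$.

We can also choose among the full relations. Given three lists $\mathcal X_1,\mathcal X_2,\mathcal X_3$ of subsets of $R$, define the *scores*

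$$\Gamma_j(s)=\sum_{X\in\mathcal X_j}|s[X]|,\qquad j=1,2,3.$$

A full relation is *best* if it maximizes $(\Gamma_1,\Gamma_2,\Gamma_3)$ lexicographically among the full relations with the same domain.

**Lemma 3.3.** *From a frame $(B,R,F)$ with $n=|R|$ and three such lists, one can construct in polynomial time a frame $(B',R',F')$ with $R\subseteq R'$ that has the following properties. If the first frame has a full relation with domain $[d]$, so does the second. For a random full relation $s'$ of the second frame:*

*(i) with probability at least $1-2^{-d^n}$ the projection $s'[R]$ is best, and given this event it is uniformly distributed over the best relations;*

*(ii) each column in $R'-R$ takes all $d$ values with probability at least $1-de^{-d}$.*

*The construction preserves acyclicity and introduces no empty left-hand sides.*

**Proof.** Let $t$ be the total length of the lists, and put $c=n+t$. Each score is at most $td^n<d^c$. Hence the best relations are those that maximize the integer

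$$\Gamma(s)=d^{2c}\Gamma_1(s)+d^c\Gamma_2(s)+\Gamma_3(s).$$

Take a set $Y$ of $n+1+2c$ new attributes, and subsets $Y_j\subseteq Y$ of size $n+1+(3-j)c$. Let $B'=BY$. For each entry $X$ of $\mathcal X_j$, add a new attribute $T$ and the dependency $XY_j\to T$.

If $s'$ is full, then $s=s'[R]$ is full. Since $B\to R$ holds, we have $s'[RY]=s\times[d]^Y$. Given $s$, each column $T$ is an arbitrary function from $s[X]\times[d]^{Y_j}$ to $[d]$. Therefore $s$ is the projection of exactly

$$d^{\,d^{n+1}\Gamma(s)}$$

full relations $s'$. The best relations are thus equally likely, and the others have total probability at most $2^{d^n}d^{-d^{n+1}}\le2^{-d^n}$. This proves (i).

The columns in $Y$ always take all values. Given $s$, a column $T$ is a random function on at least $d^2$ arguments. It misses a value with probability at most $d(1-1/d)^{d^2}\le de^{-d}$. □

The next example contains the main idea of the construction. The dependencies bound a product, while the score rewards a sum.

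**Example 3.4.** Let $B=Z_1Z_2$ and

$$F=\{Z_1\to S_1,\ \ Z_2\to S_2,\ \ Z_1Z_2\to W,\ \ W\to S_1S_2\}.$$

Suppose that $S_i$ takes $c_i$ values in a full relation. All $c_1c_2$ combinations occur and are determined by $W$, so $c_1c_2\le d$. The score $c_1+c_2$ is largest exactly when $(c_1,c_2)$ is $(1,d)$ or $(d,1)$. A best relation therefore stores one bit, whatever the value of $d$. After applying Lemmas 3.3 and 3.1, the probability of $\emptyset\to S_1$ tends to $1/2$ by symmetry.

## 4. Simulating first-order sentences by dependencies

**Theorem 4.1.** *From first-order sentences $\varphi$ and $\psi$ one can construct in polynomial time a schema $R$, an acyclic dependency set $F$ over $R$ with no empty left-hand sides, and an attribute $A\in R$ such that*

$$\bigl|\mu_d(\emptyset\to A\mid F)-\nu_d(\psi\mid\varphi)\bigr|\le2^{1-d^2}$$

*for every $d\ge2$ for which $\varphi$ has a model of size $d$.*

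The dependency $\emptyset\to A$ says only that one column is constant, and $F$ does not imply it. We first derive some consequences. Given the theorem, these use standard encodings of computations; compare the results for $\nu_d$ in [9]. A real number is *limit-computable* if it is the limit of a computable sequence of rationals.

**Corollary 4.2.**

*(i) Let $p(d)\in[0,1]$ be rational and computable in time polynomial in $d$. There are $F$ and $f$ such that $|\mu_d(f\mid F)-p(d)|\le2^{1-d}$ for all $d\ge2$. In particular, $\mu_d(f\mid F)$ need not converge.*

*(ii) The limits of the convergent sequences $\mu_d(f\mid F)$ are exactly the limit-computable reals in $[0,1]$.*

*(iii) Almost sure implication is $\Pi^0_3$-complete. Hence it has no sound and complete recursively enumerable axiomatization.*

*(iv) For each fixed $d\ge2$, it is NEXPTIME-hard to distinguish $\mu_d(f\mid F)\ge3/4$ from $\mu_d(f\mid F)\le1/4$.*

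**Proof.** (i) Let $N(d)=\min\{\lfloor2^dp(d)\rfloor,2^d-1\}$. Some deterministic machine writes the $d$ binary digits of $N(d)$ in polynomial time on input $1^d$. The usual encoding [8, 10] gives a sentence $\varphi$ whose models on $[d]$ consist of an arbitrary linear order, the computation table determined by that order, and an arbitrary unary relation $U$. Let $\psi$ say that $U$, read as a binary number, is smaller than the output. Then $\nu_d(\psi\mid\varphi)=N(d)/2^d$, and Theorem 4.1 applies. The construction is effective in the machine and its time bound.

(ii) The sequence $\mu_d(f\mid F)$ is computable. Conversely, take a program that lists a convergent sequence of rationals in $[0,1]$. Apply (i) with $p(d)$ equal to the last term listed within $d$ steps, or 0 if there is none.

(iii) The statement $\forall j\,\exists d_0\,\forall d\ge d_0:\mu_d(f\mid F)>1-1/j$ is $\Pi^0_3$. For hardness we use the standard $\Pi^0_3$-complete problem of whether a given machine prints each positive integer only finitely often. Put $p(d)=1-1/i$ if the machine finishes printing $i$ at step $d$, and $p(d)=1$ otherwise. Then $p(d)\to1$ exactly when each integer is printed finitely often. Apply (i).

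(iv) It is NEXPTIME-hard to decide whether a sentence $\chi$ has a model on $[d]$. Indeed, truth of dependency quantified Boolean formulas [16] reduces to this problem: represent the Skolem functions by relation symbols, and read elements as truth values through a unary relation that is neither empty nor all of $[d]$.

Let $U$ be a new binary relation symbol, and let $\psi$ say that $U$ is nonempty. Let $\varphi$ say that either $\chi\wedge\psi$ holds or all relations are empty. Then $\nu_d(\psi\mid\varphi)$ is at least $15/16$ if $\chi$ has a model on $[d]$, and is 0 otherwise. The error in Theorem 4.1 is at most $1/8$. □

For instance, one fixed dependency set makes a certain column almost surely constant when $d$ is prime, and almost surely nonconstant when $d$ is composite.

The proof of Theorem 4.1 passes through an intermediate problem. A *flag system* consists of the following finite data:

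- a set $V$ of variables and a set of *flags*, each flag $\ell$ having a *scope* $I_\ell\subseteq V$;
- a family of nonempty sets of flags, called *groups*;
- a partition of the flags into *blocks*, where each block is a group whose flags have the same scope;
- a set of *demands* $(\ell,x)$ with $x\in I_\ell$;
- a set of *preferred* flags.

An *assignment* $P$ over $[d]$ gives each flag a set $P_\ell\subseteq[d]^{I_\ell}$. The flag $\ell$ is *on* at a point $a\in[d]^V$ if $a[I_\ell]\in P_\ell$. The assignment is *exact* if at every point exactly one flag of each group is on. It meets the demand $(\ell,x)$ if every tuple over $I_\ell-\{x\}$ extends to a member of $P_\ell$.

A *solution* is an exact assignment that meets all demands. It is *optimal* if, among solutions, it maximizes the sum of $|P_\ell|$ over the preferred flags.

Each flag is tied to fixed variables, and there is no equality between variables. The following lemma shows that optimal solutions can express first-order logic despite these restrictions.

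**Lemma 4.3.** *From $\varphi$ and $\psi$ one can construct in polynomial time a flag system with a distinguished flag $o$ such that the following holds. If $\varphi$ has a model of size $d$, then there is a solution over $[d]$, and a random optimal solution has $P_o=\emptyset$ with probability $\nu_d(\psi\mid\varphi)$. One can arrange either that $I_o=\emptyset$, or that every scope has at least two variables.*

**Proof.** Assume that the sentences are built with $\neg$, $\wedge$ and $\exists$ from variables $v_1,\dots,v_\kappa$, where $\kappa$ is at least 3 and at least the largest arity. By adding tautologies, assume that each relation symbol $U$ of arity $j$ occurs in $\varphi$ in the atom $U(v_1,\dots,v_j)$. Let $V=\{x_1,\dots,x_\kappa,y_1,\dots,y_\kappa\}$.

We first describe the system in terms of *bits*. A bit takes a truth value at each point, depending only on the coordinates in its scope. We use these bits:

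- $E_{uv}=E_{vu}$ for distinct $u,v\in V$, with scope $\{u,v\}$;
- each relation symbol $U$, with scope $\{y_1,\dots,y_\kappa\}$;
- each subformula $\chi$ of $\varphi$ or $\psi$, with scope $\{x_1,\dots,x_\kappa\}$, except that $x_i$ is omitted if $\chi=\exists v_i\,\eta$;
- a bit $\chi^*$ for each subformula $\chi=\exists v_i\,\eta$, with scope $\{x_1,\dots,x_\kappa\}$;
- a bit $O$, with scope $\emptyset$ or $\{x_1,x_2\}$ according to the version of the lemma wanted.

At every point we require the following.

(a) $E_{uv}\wedge E_{vw}\Rightarrow E_{uw}$ for distinct $u,v,w$.

(b) If $\chi=U(v_{i_1},\dots,v_{i_j})$, then $E_{x_{i_1}y_1}\wedge\dots\wedge E_{x_{i_j}y_j}\Rightarrow(\chi\Leftrightarrow U)$. If $\chi$ is $v_i=v_j$, then $\chi\Leftrightarrow E_{x_ix_j}$ when $i\ne j$, and $\chi$ is true when $i=j$.

(c) Negations and conjunctions have the values determined by their parts.

(d) If $\chi=\exists v_i\,\eta$, then $\eta\Rightarrow\chi$ and $\chi^*\Leftrightarrow(\chi\Rightarrow\eta)$.

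(e) The bit $\varphi$ is true, and $O\Leftrightarrow\psi$.

To turn this into a flag system, write the conjunction of (a)–(e) as a circuit of fan-in at most two. Add a bit with scope $V$ for each gate. The requirements become constraints on at most three bits each: one for each gate, and one saying that the output is true. They determine the gate bits uniquely.

Each bit $\beta$ gives a block $\{\beta^0,\beta^1\}$ with the scope of $\beta$, in which the flag that is on indicates the value of $\beta$. Each constraint $\gamma$ gives a block of flags $(\gamma,\tau)$ with scope $V$, one for each truth assignment $\tau$ to its bits that satisfies it. For every bit $\beta$ of $\gamma$, add the group

$$\{\beta^0\}\cup\{(\gamma,\tau):\tau(\beta)=1\}.$$

If $(\gamma,\tau)$ is the flag that is on in its block, this group has exactly one flag on if and only if $\tau(\beta)$ is the value of $\beta$. Thus exact assignments correspond bijectively to choices of the original bits that satisfy (a)–(e).

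The demands are $((\chi^*)^1,x_i)$ for each $\chi=\exists v_i\,\eta$, and $(E_{uv}^1,u)$ and $(E_{uv}^1,v)$ for each pair $u,v$. The preferred flags are the flags $E^0_{uv}$. Finally, $o=O^0$.

Let $\mathfrak M$ be a model of $\varphi$ on $[d]$. Let $\pi_u$, $u\in V$, be permutations of $[d]$, with $\pi_{x_1}$ the identity. At a point $a$, write $\hat u=\pi_u(a[u])$. Define

$$E_{uv}\Leftrightarrow\hat u=\hat v,\qquad U\Leftrightarrow\mathfrak M\models U(\hat y_1,\dots,\hat y_j),\qquad \chi\Leftrightarrow\mathfrak M\models\chi(\hat x_1,\dots,\hat x_\kappa),\tag{1}$$

and define $\chi^*$ and $O$ by (d) and (e). This is a solution. Different choices of $\mathfrak M$ and the permutations give different solutions.

We claim that these are exactly the optimal solutions. In any solution, the demands force $E_{uv}$ to be true on at least $d$ pairs, with equality if and only if it is the graph of a bijection. The solutions (1) attain equality for all $u,v$. So they are optimal, and in every optimal solution all the $E_{uv}$ are graphs of bijections.

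Consider any optimal solution. For $u\ne x_1$, let $\pi_u$ send a value of $u$ to the value of $x_1$ paired with it by $E_{ux_1}$. By (a), the bit $E_{uv}$ is true whenever $\hat u=\hat v$. As it is true on only $d$ pairs, it is false otherwise.

Apply (b) to the atom $U(v_1,\dots,v_j)$ at points where $\hat x_i=\hat y_i$ for $i\le j$. This shows that the bit $U$ does not depend on $y_{j+1},\dots,y_\kappa$. Hence the second equivalence in (1) defines a structure $\mathfrak M$.

The third equivalence follows by induction on $\chi$. For atoms, use (b), choosing the values of the $y$'s to match those of the relevant $x$'s. For connectives, use (c). Let $\chi=\exists v_i\,\eta$, and recall that the bit $\chi$ does not depend on $x_i$. If $\eta$ is true for some value of $x_i$, then $\chi$ is true by (d). If $\chi$ is true, the demand gives a value of $x_i$ for which $\chi^*$ is true, and $\eta$ is true there. By (e), we have $\mathfrak M\models\varphi$. This proves the claim.

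Each model of $\varphi$ thus corresponds to $(d!)^{|V|-1}$ optimal solutions. In these, $P_o=\emptyset$ exactly when the model satisfies $\psi$. □

We next realize flag systems by dependencies, using an array version of Example 3.4.

**Lemma 4.4.** *From a flag system and a flag $o$ one can construct in polynomial time a frame, acyclic and without empty left-hand sides, and an attribute $A$ with the following properties. If the system has a solution over $[d]$, then the frame has a full relation with domain $[d]$. For a random full relation $s$ and a random optimal solution $P$,*

$$\bigl|\Pr(s\models I_o\to A)-\Pr(P_o=\emptyset)\bigr|\le2^{-d^2}.$$

*If every scope has at least two variables, then with probability $1-O(de^{-d})$ every column of $s$ takes all $d$ values.*

**Proof.** The attributes are the variables in $V$, two pairs $Z_\ell$ and $S_\ell$ of attributes for each flag $\ell$, and a pair $W_G$ of attributes for each group $G$. Each pair has $Q=d^2$ possible values. Let $B$ consist of $V$ and all the pairs $Z_\ell$. The dependencies are

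$$I_\ell Z_\ell\to S_\ell,\qquad B\to W_G,\qquad VW_G\to S_\ell\quad(\ell\in G).$$

This set is acyclic: list $B$ first, then the $W_G$, then the $S_\ell$.

In a full relation, each $b\in[d]^{I_\ell}$ determines a map $\sigma_{\ell,b}:[d]^2\to[d]^2$ from values of $Z_\ell$ to values of $S_\ell$. For a point $a$, let $c_\ell(a)$ be the size of the image of $\sigma_{\ell,a[I_\ell]}$. With $a$ fixed, the pairs $Z_\ell$ vary independently, and $W_G$ determines all $S_\ell$ with $\ell\in G$. Hence $\prod_{\ell\in G}c_\ell(a)\le Q$, and

$$\sum_{\ell\in G}\bigl(c_\ell(a)-1\bigr)\le\prod_{\ell\in G}c_\ell(a)-1\le Q-1.\tag{2}$$

The first inequality is strict if two of the numbers $c_\ell(a)$ exceed 1. So the sum equals $Q-1$ exactly when one of these numbers is $Q$ and the others are 1.

Call a full relation *clean* if the sum equals $Q-1$ for all $G$ and $a$. In a clean relation every $\sigma_{\ell,b}$ is bijective or constant, and the sets

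$$P_\ell=\{b:\sigma_{\ell,b}\text{ is bijective}\}$$

form an exact assignment.

Every exact assignment $P$ arises from the same positive number of clean relations. To see this, first choose the maps $\sigma_{\ell,b}$. There are $Q!$ choices when $b\in P_\ell$, and $Q$ choices otherwise. A block with scope $I$ contributes exactly $d^{|I|}$ pairs $(\ell,b)$ with $b\in P_\ell$, so the total number of choices does not depend on $P$. Next fix $G$ and $a$. The pairs $S_\ell$, $\ell\in G$, jointly take exactly $Q$ values. Since $W_G$ has only $Q$ values and must determine them, it must be a bijective renaming of them. This gives $Q!$ choices for each $G$ and $a$.

Now use the scores

$$\Gamma_1(s)=\sum_G\sum_{\ell\in G}|s[VS_\ell]|,$$

$$\Gamma_2(s)=\sum_{\text{demands }(\ell,x)}|s[(I_\ell-\{x\})S_\ell]|,\qquad \Gamma_3(s)=\sum_{\text{preferred }\ell}|s[I_\ell S_\ell]|.$$

We have $|s[VS_\ell]|=\sum_ac_\ell(a)$. Since an exact assignment exists, (2) shows that $\Gamma_1$ is maximized exactly by the clean relations.

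Consider a clean relation, a demand $(\ell,x)$, and a tuple over $I_\ell-\{x\}$. If the tuple extends to a member of $P_\ell$, it occurs with all $Q$ values of $S_\ell$. Otherwise it occurs with at most $d<Q$ values, one for each value of $x$. (This is the reason for using pairs of attributes.) Since a solution exists, the clean relations that maximize $\Gamma_2$ are exactly those whose assignments are solutions.

Finally, in a clean relation $|s[I_\ell S_\ell]|=d^{|I_\ell|}+(Q-1)|P_\ell|$. Thus the best relations are the clean relations whose assignments are optimal solutions. By the count above, a random best relation gives a uniformly distributed optimal solution.

Let $A$ be one of the two attributes of $S_o$. A clean relation satisfies $I_o\to A$ exactly when $P_o=\emptyset$. Applying Lemma 3.3 gives the required frame and the error bound.

For the last statement, consider a random best relation with a given assignment $P$. The columns in $B$ and in each $W_G$ take all values, and so do those in $S_\ell$ if $P_\ell\ne\emptyset$. If $P_\ell=\emptyset$, the count above shows that each column in $S_\ell$ is a random function on $[d]^{I_\ell}$. When $|I_\ell|\ge2$, it misses a value with probability at most $de^{-d}$. Lemma 3.3(ii) covers the remaining columns. □

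**Proof of Theorem 4.1.** Apply Lemma 4.3 with $I_o=\emptyset$, then Lemma 4.4, and then Lemma 3.1. Each of the last two steps changes the probability by at most $2^{-d^2}$. □

Allowing approximate satisfaction does not make the problem easier. The measure $g_3(f,r)$ of [11] is the smallest fraction of tuples whose removal from $r$ makes $f$ hold. In our construction, with probability $1-o(1)$, the column $A$ is either constant or takes all values equally often in the underlying full relation. Each tuple of that relation extends to a random nonempty subset of $D$ tuples, with $D$ as in Lemma 3.1. By the Chernoff bound, all these subsets have size at least $D/4$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, the error $g_3(\emptyset\to A,r)$ is either 0 or at least $1-4/d$.

## 5. A threshold for the number of tuples

The relations in Section 4 are large, and the exponent of their size depends on $\varphi$ and $\psi$. One might therefore hope to extend Theorem 2.1 to some exponent larger than $k$. The next theorem rules this out.

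**Theorem 5.1.** *Let $k\ge1$ be an integer, and let $\alpha,\beta$ be rationals with $k<\alpha<\beta$. From first-order sentences $\varphi$ and $\psi$ one can compute a positive integer $h$, a dependency set $F$ whose left-hand sides have at least $k$ attributes, and a dependency $f$ with the following property. As $q\to\infty$ through the sizes of finite models of $\varphi$, and $d=q^h$,*

$$\mu_{d,m}(f\mid F)=\nu_q(\psi\mid\varphi)+o(1)$$

*uniformly for $d^\alpha\le m\le d^\beta$.*

The proof is in Appendix B. It adds dependencies that force each column of the earlier frame, with high probability, to use only $q$ of the $d$ available values. The simulation then needs few tuples compared with $d^\alpha$.

**Corollary 5.2.** *Fix an integer $k\ge1$ and a real $\alpha>k$. Let $m=\lceil d^\alpha\rceil$, and consider dependency sets whose left-hand sides have at least $k$ attributes.*

*(i) There are $F$ and $f$ such that $\mu_{d,m}(f\mid F)$ has lower limit 0 and upper limit 1.*

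*(ii) No algorithm distinguishes the case in which $\mu_{d,m}(f\mid F)$ tends to 1 along the sequence $d=2^{j!}$ from the case in which it tends to 0 along that sequence.*

**Proof.** Use Theorem 5.1 with rational exponents that exceed $k$ and lie on either side of $\alpha$, and with the sentences from the proof of Corollary 4.2(i). For (i), take $p(q)=q\bmod2$. For (ii), take $p(q)=1$ if a given machine halts within $q$ steps, and $p(q)=0$ otherwise. The number $2^{j!}$ is an $h$th power for all $j\ge h$. □

## 6. Concluding remarks

We have studied the dependencies that hold in a uniformly random relation satisfying a given dependency set. When the number of tuples is unrestricted, their probabilities are, up to an exponentially small error, exactly the conditional probabilities of first-order logic. When left-hand sides have at least $k$ attributes and there are $\lceil d^\alpha\rceil$ tuples, closures give the complete answer for $0<\alpha<k$, and no limit law holds for any $\alpha>k$.

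Some cases are not covered. We have not treated the critical range, where $m$ has order $d^k$ or exceeds it by a subpolynomial factor. Theorem 5.1 says nothing about domain sizes that are not $h$th powers.

Our construction also uses long left-hand sides and attributes that occur in no dependency. It would be interesting to know whether almost sure implication is decidable when every left-hand side is a single attribute, or when every left-hand side is a key.

## Appendix A. Proof of Theorem 2.1

Let $n=|R|$, $C=X^+$ and $\Delta=d^{|C|}$. We have $C\ne R$. Add the trivial dependency $R\to R$ to $F$, and put $\varepsilon=|F|m/d^k=o(1)$.

List the tuples of the relation in random order as $t_1,\dots,t_m$. This sequence is uniform over the sequences of distinct tuples that satisfy $F$. Given all tuples but one, the remaining tuple is uniform over a set of *admissible* values.

A tuple is admissible if it differs from all the other tuples on every left-hand side. So there are at least $(1-\varepsilon)d^n$ admissible values. The same count shows that such sequences exist for large $d$. By the chain rule we obtain the following.

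(∗) An event concerning $j$ specified tuples has probability at most $(1-\varepsilon)^{-j}$ times its probability for independent uniform tuples.

The *agree set* of two tuples is the set of attributes on which they are equal. Let $H_i$ be the event that $t_{2i-1}$ and $t_{2i}$ have agree set exactly $C$. We claim that, for fixed $j$,

$$\Pr(H_1\cap\dots\cap H_j)=(1+o(1))\Delta^{-j}.\tag{A.1}$$

The upper bound follows from (∗). For the lower bound, fix $t_2,\dots,t_m$. There are $(d-1)^{n-|C|}$ tuples $t$ whose agree set with $t_2$ is $C$.

Let $L\to L'$ be in $F$. If $L\subseteq C$, then $L'\subseteq C$ because $C$ is closed. In this case $t$ equals $t_2$ on $LL'$ and creates no violation. If $L\not\subseteq C$, then $t[L]\ne t_2[L]$. Thus $t$ is admissible unless $t[L]=t_v[L]$ for some $v\ge3$ and some left-hand side $L\not\subseteq C$. Counting the excluded tuples gives

$$\Pr(H_1\mid t_2,\dots,t_m)\ge\Delta^{-1}(1-n/d-\Xi),$$

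where, with $L$ ranging over left-hand sides,

$$\Xi=\sum_{L\not\subseteq C}\ \sum_{v\ge3}d^{-|L-C|}\,\mathbf 1\bigl\{t_v[L\cap C]=t_2[L\cap C]\bigr\}.$$

The event $H'=H_2\cap\dots\cap H_j$ involves neither $t_1$ nor $t_2$. Hence (∗) gives

$$\mathbf E[\Xi\,\mathbf 1_{H'}]\le(1+o(1))\sum_Lm\,d^{-|L|}\Delta^{1-j}=o(\Delta^{1-j}).$$

It follows that $\Pr(H_1\cap H')\ge\Delta^{-1}(1-n/d)\Pr(H')-o(\Delta^{-j})$. This proves (A.1) by induction on $j$.

A pair with agree set exactly $C$ violates $X\to Y$. Conversely, the agree set of every violating pair contains $C$. If $C=\emptyset$, then $\Pr(H_1)\to1$, and both sides of the claimed formula tend to 0. So assume that $C\ne\emptyset$, in which case $\Delta\to\infty$.

Suppose that $l\le m$ and $l^2/(2\Delta)\to\lambda\in(0,\infty)$. Let $N$ count the pairs among $t_1,\dots,t_l$ with agree set exactly $C$. The expectation of $\binom Nj$ is a sum over graphs with $j$ edges on $\{1,\dots,l\}$. By (A.1) and symmetry, the matchings contribute $\lambda^j/j!+o(1)$.

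Any other such graph has $v$ nonisolated vertices forming $c$ components, with $v>2c$. By (∗), the graphs with these parameters contribute

$$O(l^v\Delta^{c-v})=O(\Delta^{c-v/2})=o(1).$$

By the method of moments, $N$ is asymptotically Poisson with mean $\lambda$. In particular, $\Pr(N=0)\to e^{-\lambda}$. Also by (∗), the probability that some pair among $t_1,\dots,t_l$ has an agree set properly containing $C$ is $O(l^2/(\Delta d))=o(1)$.

By passing to subsequences, we may assume that $m^2/(2\Delta)$ has a limit in $[0,\infty]$. If the limit is 0, then (∗) shows that the expected number of violating pairs tends to 0. If it is positive and finite, take $l=m$. If it is infinite, take $l=\lfloor\sqrt{2\lambda\Delta}\rfloor$ for arbitrarily large $\lambda$, which shows that the probability of $X\to Y$ tends to 0. The formula holds in all three cases. □

## Appendix B. Proof of Theorem 5.1

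A *box* in $\mathbb Z^N$ is a Cartesian product of $N$ finite sets, called its sides. The first part of the next lemma is the uniform cover inequality [4]. The second is the stability theorem of Ellis et al. [7, Theorem 1], applied to the family of all $h$-element sets of coordinates.

**Lemma B.1** [4, 7]. *For $1\le h<N$ there is a constant $c\ge1$ such that the following holds. Let $S\subseteq\mathbb Z^N$ be finite, and suppose that each projection of $S$ onto $h$ coordinates has at most $q^h$ elements. Then $|S|\le q^N$. If $|S|=q^N-t$, then some box $T$ satisfies $|S\triangle T|\le ct$.*

We first treat the case $k=1$. Apply Lemmas 4.3 and 4.4 with all scopes of size at least two. They give a frame $(B,R,F_0)$ and a dependency $f=I_o\to A$.

Call a full relation with domain $[q]$ *onto* if each of its columns takes all $q$ values. For large sizes $q$ of models of $\varphi$, a fraction $1-o(1)$ of the full relations are onto. Therefore onto relations exist, and the fraction of them that satisfy $f$ is $\nu_q(\psi\mid\varphi)+o(1)$.

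Put $b=|B|$, and choose any integer $h$ with

$$h\ge b+2,\qquad(\alpha-1)h\ge2b+1.$$

Let $d=q^h$, $N=b+h$ and $M=q^N$. Then $m/M\ge q^{b+1}$ whenever $m\ge d^\alpha$. The implied constants below do not depend on $q$, $m$ or $t$.

Add a set $Y$ of $h$ new attributes, and fix $Y_0\subset Y$ with $|Y_0|=h-1$. Let $\mathcal I$ consist of all $h$-element subsets of $BY$, together with the sets $CY_0$ for attributes $C\in R-B$. For each $I\in\mathcal I$ add an attribute $K_I$, and put

$$F=F_0\cup\{I\to K_I,\ K_I\to I: I\in\mathcal I\}.$$

Finally, add $\lceil\beta\rceil$ attributes that occur in no dependency. Let $D=d^{\lceil\beta\rceil}$, so that $D\ge m$.

A *skeleton* is a relation $s$ over $RY$ with domain $[d]$ such that $s\models F_0$ and $|s[I]|\le d$ for all $I\in\mathcal I$. If $r\models F$, then $r[RY]$ is a skeleton. The number of $m$-tuple relations $r\models F$ with $r[RY]=s$ is

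$$w(s)=\Phi(|s|)\prod_{I\in\mathcal I}\frac{d!}{(d-|s[I]|)!},\tag{B.1}$$

where $\Phi(j)$ counts the $m$-element subsets of $[j]\times[D]$ that project onto all of $[j]$. We call $w(s)$ the *weight* of $s$. Since $BY$ is a key of $s$, Lemma B.1 gives $|s|=|s[BY]|\le M$.

**Lemma B.2.** *The number of skeletons with $M-t$ tuples is at most $\exp(O((q^b+t)\log q))$. If $t=0$, then $s[BY]$ is a box whose sides all have size $q$.*

**Proof.** Let $c$ be as in Lemma B.1. If $t\ge M/(4c)$, the trivial bound $d^{|RY|M}$ suffices.

Otherwise let $S=s[BY]$, and take a box $T$ with $|S\triangle T|\le ct$. Let its sides have sizes $n_i$, $i\in BY$. We have $|S\cap T|\ge M/2$ and $|T|\le2M$.

If $L\subseteq BY$ has $b$ elements, the projection of $S$ onto the other $h$ attributes has at most $d$ elements. So $|S\cap T|\le d\prod_{i\in L}n_i$, which gives

$$\prod_{i\in L}n_i\ge q^b/2.$$

Fix $j\in BY$ and take the geometric mean over all such sets $L$ that avoid $j$. We obtain $\prod_{i\ne j}n_i\ge(q^b/2)^{(N-1)/b}$. Together with $|T|\le2M$, this yields $n_j\le2^Nq$.

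When $t=0$, we have $T=S$ and the factors 2 disappear. Then $n_j\le q$ for all $j$. The product of the $n_j$ is $q^N$, so they all equal $q$.

The skeleton is specified by the sides of $T$, the at most $ct$ points of $S\triangle T$, and the values of $R-B$ on each tuple of $s[B]$. Since $|s[B]|=O(q^b+t)$, this description consists of $O(q^b+t)$ elements of $[d]$. The bound follows because $\log d=h\log q$. □

Call a skeleton *regular* if it has $M$ tuples and each of its columns takes exactly $q$ values.

**Lemma B.3.** *Let $q\to\infty$ through the sizes of finite models of $\varphi$, and let $r$ be a random $m$-tuple relation satisfying $F$. Then $r[RY]$ is regular with probability $1-o(1)$, uniformly for $d^\alpha\le m\le d^\beta$. Given this event, renaming the values of each column of $r[R]$ in increasing order as $1,\dots,q$ gives a uniformly distributed onto relation.*

**Proof.** Let $s$ be a skeleton with $M$ tuples. By Lemma B.2 and the dependency $B\to R$, we have $s=s[R]\times s[Y]$. For each attribute $C\in R-B$,

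$$|s[CY_0]|=|s[C]|\,q^{h-1}\le d,$$

so $C$ takes at most $q$ values.

If $s$ is regular, then $|s[I]|=d$ for all $I\in\mathcal I$, and its weight is $w_0=\Phi(M)(d!)^{|\mathcal I|}$. Regular skeletons correspond bijectively to choices of an onto relation together with a $q$-element subset of $[d]$ for each attribute of $RY$. This proves the second statement, and it shows that regular skeletons exist for large $q$. It remains to show that the other skeletons have total weight $o(w_0)$.

If $s$ has $M$ tuples and is not regular, then $|s[CY_0]|\le d-q^{h-1}$ for some $C$. By (B.1), its weight is at most $w_0/(q^{h-1})!$. Since $h-1\ge b+1$, Lemma B.2 bounds the total weight of these skeletons by

$$w_0\,\frac{\exp(O(q^b\log q))}{(q^{b+1})!}=o(w_0).$$

For skeletons with fewer tuples, we use

$$\Phi(M-t)\le\binom{(M-t)D}{m}\le e^{-tm/M}\binom{MD}{m}.$$

A union bound over the elements of $[M]$ that might be missed gives

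$$\Phi(M)\ge\bigl(1-Me^{-m/M}\bigr)\binom{MD}{m}.$$

Recall that $m/M\ge q^{b+1}$. Hence, for large $q$, we have $w_0>0$, and a skeleton with $M-t$ tuples has weight at most $2w_0\exp(-tq^{b+1})$. By Lemma B.2, the total weight of the skeletons with $t\ge1$ is at most

$$2w_0\sum_{t\ge1}\exp\bigl(O((q^b+t)\log q)-tq^{b+1}\bigr)=o(w_0).\qquad\square$$

**Proof of Theorem 5.1.** Whether $r$ satisfies $f$ depends only on $r[R]$, and is unaffected by renaming values within columns. Lemma B.3 therefore gives $\mu_{d,m}(f\mid F)=\nu_q(\psi\mid\varphi)+o(1)$. No left-hand side in $F$ is empty, so this proves the case $k=1$.

For general $k$, apply the case $k=1$ with the exponents $\alpha/k$ and $\beta/k$. Any sufficiently large integer can serve as $h$ there, so choose one of the form $kh'$. Replace every attribute by $k$ attributes, in the schema and in all dependencies. All left-hand sides now have at least $k$ attributes.

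Relations over the new schema with domain size $d=q^{h'}$ correspond bijectively to relations over the old schema with domain size $d^k=q^{kh'}$. This correspondence preserves the number of tuples and the satisfaction of $F$ and $f$. Since $d^\alpha=(d^k)^{\alpha/k}$ and $d^\beta=(d^k)^{\beta/k}$, the theorem follows with $h'$ in place of $h$. □
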